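\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{definition}{Definition}
\newcommand{\E}{\mathbf{E}}
\newcommand{\Pb}{\mathbf{P}}

\begin{document}

\title{On the Limits of Tractability of Travelling Salesman Problem with Vertex Requisitions}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\noindent {\bf Abstract:} In the Travelling Salesman Problem with Vertex
Requisitions, each position of the tour has a list of admissible vertices. For
lists of size at most two, almost every feasible system of lists is known to be
easy under all arc weights. We prove that this fails for every bound $k\ge3$ on
the list size. Almost every feasible system then encodes, through the weights
alone, all instances of an NP-complete problem on $n^{1/4}$ variables. The same
holds for lists of sizes two and three whenever a fixed positive fraction has
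size three. So, unless NP${}\subseteq{}$P/poly, average size two is the threshold
of tractability for bounded lists of two consecutive sizes. We also show that
the symmetric metric problem with lists of size two is as approximable as
{\sc Min UnCut}, up to a constant factor. By a recently announced hardness
theorem for {\sc Min UnCut}, it has no constant-factor approximation unless
P${}={}$NP. With lists of size three, the ratio $n^{1-\varepsilon}$ is NP-hard
to achieve even on a line.

\section{INTRODUCTION}

\noindent In the {\sc Travelling Salesman Problem with Vertex Requisitions}
(TSPVR), introduced by A.I.~Serdyukov~\cite{S78,S85}, one looks for a shortest
tour through $n$ vertices whose $i$-th vertex is taken from a prescribed set
$X^i$. The problem is called $k$-TSPVR when all the sets have at most $k$
elements. In scheduling, the sets describe which operations may occupy each place
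of a production cycle, and the arc weights are setup times. The case $k=2$ also
arises in optimal recombination of two permutations in genetic
algorithms~\cite{EK14}.

Serdyukov~\cite{S78} proved that 2-TSPVR is NP-hard, and yet that almost all
feasible systems of requisitions admit so few tours that these can be listed.
A.V.~Eremeev and Yu.V.~Kovalenko~\cite{EK17} reduced the running time on almost
all feasible systems to $O(n)$. In both results ``almost all'' refers to the
requisitions only, and the weights are arbitrary. For $k\ge3$ and non-metric
weights, the problem is inapproximable in the worst case~\cite{S79}. These
results leave two questions. Does the tractability of almost all feasible systems
extend beyond $k=2$? And, as asked in~\cite{EK17}, can the remaining instances of
2-TSPVR be approximated within a constant factor?

Our main result is a negative answer to the first question, unless
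NP${}\subseteq{}$P/poly. For $k\ge3$, almost every feasible system is hard on its
own: with the system fixed and only the weights varying, the problem contains
{\sc Positive 1-in-3 SAT}. Any fixed positive fraction of three-element
requisitions among two-element ones is enough for this.

The difficulty lies in the conditioning on feasibility. A random system is
feasible with exponentially small probability, so results on typical sparse
random graphs~\cite{KS,BLS} do not apply directly. Planting a tour does not help
either, since it weights a system by its number of tours and so suppresses the
easy systems that have to be excluded. We work with the uniform distribution
itself. A resampling argument finds a large self-contained subsystem. We then
replace this subsystem and count, using leaf removal as in Karp and
Sipser~\cite{KS} and the matching formula of Bordenave, Lelarge and
Salez~\cite{BLS}.

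The second question is settled by short reductions between the metric 2-TSPVR
and {\sc Min UnCut}. The closest earlier work is that of Gupta et
al.~\cite{GKNSS}, who related {\sc Min UnCut} to the binary paint shop problem;
our hardness reduction follows the same idea. The NP-hardness of constant-factor
approximation for {\sc Min UnCut} is quoted from the preprint~\cite{OAI}. Nothing
else in the paper depends on that preprint.

Section~\ref{sec:form} gives the definitions and states the main theorem.
Section~\ref{sec:easy} treats average sizes close to two.
Section~\ref{sec:hard} derives the main theorem from a structural property of
almost all feasible systems, which is proved in the appendix. Approximation is
considered in Section~\ref{sec:apx}, and open questions are listed in
Section~\ref{sec:concl}.

\section{PROBLEM FORMULATION AND THE MAIN RESULT}\label{sec:form}

\noindent Let $X$ be a set of $n$ vertices. A {\em system} is a sequence of
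non-empty sets $X^1,\dots,X^n\subseteq X$, called requisitions or {\em lists}. A
{\em feasible tour} is a bijection $f:\{1,\dots,n\}\to X$ with $f(i)\in X^i$ for
every {\em position} $i$. A system is {\em feasible} if it has such a tour. Given
weights $\rho(x,y)\ge0$, TSPVR asks to minimize $\sum_i\rho(f(i),f(i+1))$ over
the feasible tours, where positions are taken modulo $n$. The pair of positions
$(i,i+1)$ is called a {\em link}. Weights are {\em metric} if they are symmetric
and satisfy the triangle inequality.

As in~\cite{S78,EK17}, feasible tours are the perfect matchings of the bipartite
graph $\bar G$ joining each position to the vertices of its list. For a feasible
tour $f$, let $D_f$ be the digraph on $X$ with the arcs $f(i)\to x$ for
$x\in X^i\setminus\{f(i)\}$. Its directed cycles correspond to the
$f$-alternating cycles of $\bar G$. A {\em feedback set} of a digraph is a set of
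vertices meeting all directed cycles.

The {\em profile} of a system is the multiset of the sizes $s_i=|X^i|$. Suppose
that a profile is given for each $n$. A property holds for {\em almost all}
feasible systems, or {\em with high probability} (w.h.p.), if the fraction of
feasible systems with this profile that have the property tends to~1.

\begin{definition}
A sequence of profiles is called supercritical if, for some constants $k$ and
$\varepsilon>0$, all sizes are at most $k$, their sum is at least
$(2+\varepsilon)n$, and all but $o(n)$ of them take one of two consecutive values.
\end{definition}

For a family $\mathcal T$ of three-element subsets of $\{1,\dots,h\}$, let
$\mathrm{Sol}(\mathcal T)$ be the set of vectors $z\in\{0,1\}^h$ having exactly
one 1 on each member of $\mathcal T$. Deciding whether
$\mathrm{Sol}(\mathcal T)\neq\emptyset$ is the NP-complete problem
{\sc Positive 1-in-3 SAT}~\cite{Sch}. A tour {\em lies in} an undirected graph on
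$X$ if every two consecutive vertices of the tour are adjacent in the graph.

\begin{definition}\label{def:univ}
A system is called $h$-universal if there are unordered pairs of vertices
$e_1,\dots,e_h$ and, for every $\mathcal T$, a graph $G_{\mathcal T}$ on $X$ with
the following property. Recording which of $e_1,\dots,e_h$ a tour uses gives a
bijection from the feasible tours lying in $G_{\mathcal T}$ onto
$\mathrm{Sol}(\mathcal T)$.
\end{definition}

\begin{theorem}\label{th:main}
For every supercritical sequence of profiles, almost all feasible systems are
$\lfloor n^{1/4}\rfloor$-universal. For each fixed $k\ge3$, the same is true of
almost all feasible systems with $|X^i|\le k$, $i=1,\dots,n$. The graph
$G_{\mathcal T}$ is computable in polynomial time from $\mathcal T$ and a string
of polynomial length that depends on the system only.
\end{theorem}

By a mixed integer model of a system we mean a mixed integer linear extended
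formulation, in the sense of~\cite{CWZ}, of the convex hull of the arc incidence
vectors of its feasible tours.

\begin{corollary}\label{cor}
Consider either class of systems from Theorem~\ref{th:main}, and fix $c>0$.

(i) Unless NP${}\subseteq{}$P/poly, no polynomial-time algorithm solves TSPVR for
all symmetric weights from $\{1,2\}$ on a fraction $c$ of the feasible systems,
for all large $n$. The same holds for approximation within any factor under
symmetric weights from $\{0,1\}$.

(ii) For almost all feasible systems, every mixed integer model of polynomial
size has $\Omega(n^{1/8}/\ln n)$ integer variables.
\end{corollary}

Part (ii) needs no complexity assumption. It may be compared with the model
of~\cite{EK17}, which has $O(\ln n)$ Boolean variables for almost all feasible
systems with $k=2$.

\medskip
{\bf Proof of the corollary.} (i) For large $n$, one of the systems on which the
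algorithm works is universal. Take this system and its string as advice. Giving
the smaller weight to the edges of $G_{\mathcal T}$ and the larger one to all
other pairs, we decide whether $\mathrm{Sol}(\mathcal T)\ne\emptyset$.

(ii) Every Boolean relation is expressible by positive 1-in-3 clauses with
auxiliary variables~\cite{Sch}. Repeated variables can be avoided, since the
clauses $\{x,a,b\}$ and $\{y,a,b\}$ express $x=y$. So for some
$d=\Omega(n^{1/8})$ there is a family $\mathcal T$ expressing
$y_{ab}=x_a\oplus x_b$ for all $1\le a<b\le d$. The tours lying in
$G_{\mathcal T}$ span a face, and this face projects onto the cut polytope of
$K_d$. By \cite[Theorem~1]{CWZ}, formulations of the latter of size $2^{o(d)}$
have $\Omega(d/\ln d)$ integer variables. Q.E.D.

\section{AVERAGE SIZE CLOSE TO TWO}\label{sec:easy}

\noindent The following elementary estimate shows that the constant 2 in the
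definition of supercritical profiles cannot be lowered.

\begin{theorem}\label{th:easy}
For any profile with $\sum_i s_i\le 2n+m$, where $m\ge0$ and $n\ge2$, the average
number of feasible tours of a feasible system is at most
$(n+1)\exp\big((m+3)^2/2n\big)$. For $m=O(\sqrt{n\ln n})$, TSPVR is therefore
solvable in polynomial time, under all weights, on almost all feasible systems.
\end{theorem}

{\bf Proof.} Choose the lists independently and uniformly with the given sizes,
and let $N$ be the number of feasible tours. By the Cauchy--Schwarz inequality,
$\E[N\mid N>0]\le \E N^2/\E N$. The right-hand side is the expectation of $N$
given that a fixed tour $f$ is feasible. Under this condition the lists remain
independent, and a vertex other than $f(i)$ lies in $X^i$ with probability
$(s_i-1)/(n-1)$. We sum over the set $J$ of positions at which a tour differs
from $f$ and apply Maclaurin's inequality:
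\[
\frac{\E N^2}{\E N}\le\sum_{J}|J|!\prod_{i\in J}\frac{s_i-1}{n-1}
\le\sum_{l=0}^n\frac{n!}{(n-l)!}\left(\frac{1+m/n}{n-1}\right)^l .
\]
The $l$-th term is at most
$\exp\big(l(m+2)/n-l(l-1)/2n\big)\le\exp\big((m+3)^2/2n\big)$. The last claim
follows from Markov's inequality, because perfect matchings can be listed with
polynomial delay. Q.E.D.

\section{HARDNESS OF ALMOST ALL FEASIBLE SYSTEMS}\label{sec:hard}

\noindent Fix a supercritical sequence of profiles. The central fact is the
following theorem, proved in the appendix.

\begin{theorem}\label{th:fvs}
There is a constant $\gamma\in(0,1/2)$ such that, for almost all feasible
systems, no digraph $D_f$ has a feedback set of at most $\gamma n$ vertices.
\end{theorem}

We generate a uniform feasible system in two stages. First we number the sizes in
a fixed way and choose a uniform feasible system with these sizes. This
determines $\bar G$. Then we place its lists on the positions in a uniformly
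random order.

In the first stage it is convenient to order the elements of each list, which
multiplies all counts by the same factor. A place in a list is called an
{\em entry}, and the vertex standing there is its {\em value}. The {\em degree}
of a vertex is the number of entries with this value. An entry $e$ of a system
$I$ is {\em spare} if the system $I-e$, obtained by deleting it, is feasible. We
repeatedly use the following evident property.

\medskip
\noindent(R) {\em Given a feasible $I-e$, the value of $e$ is uniform among the
vertices that do not occur elsewhere in its list.}

\begin{lemma}\label{lem:sparse}
For every fixed $\zeta>0$, w.h.p.\ all degrees are at most $\ln n$ and $\bar G$
has fewer than $\zeta n$ pairwise disjoint cycles.
\end{lemma}

{\bf Proof.} Let $p_d$ be the probability that a fixed vertex has degree $d$. At
least $d-1$ of its entries are then spare. Applying (R) to each of the at most
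$kn$ entries gives $(d-1)p_d\le 4k\,p_{d-1}$ for large $n$. This implies the
first claim.

For independent uniform lists, the expected number of feasible tours is at least
$n!/n^n$, and the number never exceeds $k^n$. Hence
\begin{equation}\label{eq:feas}
\Pb(\mbox{independent lists form a feasible system})\ge(ek)^{-n}.
\end{equation}
In the same model, the expected number of cycles through at most $L$ positions is
bounded by a constant $C_L$. The probability of $j$ disjoint such cycles is at
most $C_L^j/j!$, which is $o((ek)^{-n})$ for $j=\lceil\zeta n/2\rceil$. There are
fewer than $n/L$ disjoint longer cycles, so it suffices to take
$L\ge2/\zeta$. Q.E.D.

\medskip
Put $\ell=\ln^3n$ and $\zeta=\gamma^2/100$. A {\em theta} is a subgraph of
$\bar G$ formed by three internally disjoint paths from a position, its
{\em centre}, to a vertex. It has exactly three perfect matchings, one for each
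choice of the path used by the centre. For each path we choose a {\em port}: an
internal position of the path if there is one, and the centre otherwise. At most
one path is a single edge, so the three ports are distinct. The vertex matched to
a port shows whether the centre uses the corresponding path.

\begin{lemma}\label{lem:pack}
W.h.p., for any feasible tour $f$, the graph $\bar G$ contains pairwise disjoint
subgraphs, each perfectly matched by edges of $f$, of the following kinds:
$\lfloor n^{0.9}\rfloor$ thetas, and fewer than $\zeta n$ cycles with at most
$\ell$ positions each. The cycles have between $\gamma n/2$ and $n/3$ positions
in total.
\end{lemma}

{\bf Proof.} By a theorem of Seymour~\cite{Sey}, a digraph whose fractional cycle
packing number is at most $t$ has a feedback set of size $O(t\ln t\ln\ln t)$ as
$t\to\infty$. Call a cycle {\em short} if its length is at most $\ell$. A digraph
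on at most $n$ vertices without short cycles has fractional packing number at
most $n/\ell$, so it has a feedback set of size $o(n)$.

Suppose that at most $2\ell n^{0.9}$ vertices have been deleted from $D_f$. If
the remaining short cycles were pairwise disjoint, one vertex from each would,
with $o(n)$ further vertices, form a feedback set of $D_f$. Its size would be
$\zeta n+o(n)$, contrary to Theorem~\ref{th:fvs}. So two distinct short cycles
meet. Follow the second from an arc on which it leaves the first, at a vertex
$p$, until it returns to the first, at a vertex $p'$ (possibly $p'=p$). In
$\bar G$, the first cycle and this path give a theta joining $f^{-1}(p)$ to $p'$
and matched by $f$. We delete its at most $2\ell$ vertices and repeat.

When all thetas have been chosen, we remove short cycles one at a time. By
Theorem~\ref{th:fvs}, this is possible until they cover $\gamma n/2$ vertices,
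and there we stop. Q.E.D.

\medskip
Fix $\bar G$, $f$ and these subgraphs, and turn to the random order of the lists.
Weights are attached to pairs of vertices and not to positions, so we must
control pairs that can be used on several links.

Call a link {\em shared} if its two lists intersect, or if they meet,
respectively, the two lists of another link taken in some order. Call a position
$i$ {\em unsafe} if there are positions $j,j'\ne i$ whose lists meet $X^i$, such
that $j$ is next to a list meeting $X^{i-1}$ and $j'$ is next to a list meeting
$X^{i+1}$.

\begin{lemma}\label{lem:order}
W.h.p.\ there are at most $n^{0.05}$ shared links and no unsafe positions.
\end{lemma}

{\bf Proof.} Each list meets at most $\Delta=k\ln n$ lists. A link is therefore
shared with probability $O(\Delta^2/n)$, and the first claim follows from
Markov's inequality.

Condition on the lists $P,Q,R$ placed at $i-1,i,i+1$. Call two lists
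{\em close} if some list meets both. If no two of $P,Q,R$ are close, then $i$ is
unsafe only if two different adjacencies occur, each involving a list outside the
triple. There are $O(\Delta^4)$ choices for them, each of probability
$O(n^{-2})$.

Both pairs $P,Q$ and $Q,R$ are close with probability $O(\Delta^4/n^2)$. In the
remaining case some pair is close, which has probability $O(\Delta^2/n)$, and by
symmetry we may assume that $P,Q$ are not close. The adjacency required at $j$
then does not involve $Q$. So it involves a list outside the triple and has
conditional probability $O(\Delta^2/n)$.

Thus $i$ is unsafe with probability $O(\Delta^4/n^2)=o(1/n)$. Q.E.D.

\medskip
{\bf Proof of Theorem~\ref{th:main}.} Put $h=\lfloor n^{1/4}\rfloor$.

{\bf Step 1} {\it (Variables)}{\bf.} Place only the lists of the chosen cycles.
They occupy a set $S$ of positions, and the other positions are called
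{\em free}. Following~\cite{EK17}, a link with both ends in $S$ is called a
{\em contact}. Let $H$ be the multigraph, loops allowed, whose nodes are the
cycles and whose edges are the contacts. By Chebyshev's inequality, $H$ has at
least $|S|^2/2n\ge\gamma^2n/8$ edges w.h.p. This is more than twice its number of
nodes.

The probability that some $j\le n/4$ nodes span $2j$ or more edges is at most
\[
\binom nj\binom{\lfloor j\ell\rfloor^2}{2j}\left(\frac2n\right)^{2j}
\le\left(\frac{e^3j\ell^4}{n}\right)^j .
\]
The sum of these bounds over $j\le r=n/\ln^{13}n$ tends to zero. Hence w.h.p.\
$H$ has a component with more than $r$ nodes.

The positions of this component form whole runs of consecutive positions of $S$.
W.h.p.\ no run is longer than $\ell$, because $|S|\le n/3$. So at least $r/\ell$
free positions immediately follow a position of the component. We call them
{\em sockets} and assign each to the cycle preceding it.

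A node has at most $\ell$ sockets and degree at most $2\ell$. Put
$w=\lceil n^{0.74}\rceil$. Root a spanning tree of the component, and repeatedly
cut off a minimal rooted subtree with at least $w$ sockets. Such a subtree has at
most $3\ell w$ sockets. For large $n$ we obtain $2h$ disjoint subtrees, and we
keep exactly $w$ sockets of each.

{\bf Step 2} {\it (Clauses)}{\bf.} The remaining lists are placed uniformly on
the free positions. Place the ports first, theta by theta. By the Chernoff bound,
w.h.p.\ they fill at most half of the sockets of each subtree. While this holds,
the three ports of the next theta fall into sockets of three prescribed subtrees
with conditional probability at least $(w/2n)^3\ge n^{-0.78}/8$. A second Chernoff
bound and a union bound show that w.h.p.\ each triple of subtrees receives at
least $n^{0.1}$ thetas in this way.

By Lemma~\ref{lem:order}, we can retain $h$ subtrees none of whose edges is a
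shared link. For each triple of them we can also choose a theta none of whose
ports is preceded by a shared link. These objects and $f$ form the string in the
statement of the theorem.

{\bf Step 3} {\it (The graph $G_{\mathcal T}$)}{\bf.} Call {\em active} the cycles
of the retained subtrees and the thetas chosen for the members of $\mathcal T$.
For a position $i$ in an active subgraph, let $Y^i$ be the set of its neighbours
in that subgraph. For other positions, let $Y^i=\{f(i)\}$. A tour obeying the
lists $Y^i$ is an independent choice of a perfect matching in each active
subgraph. The {\em bit} of a cycle is 0 if its matching agrees with $f$, and 1
otherwise.

For each link $(i,i+1)$, put into $G_{\mathcal T}$ all pairs $\{x,y\}$ with
$x\in Y^i$ and $y\in Y^{i+1}$, with two exceptions. On an edge of a retained
subtree, put in only the two pairs for which the bits of the two cycles agree. On
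a link preceding a port of an active theta, put in only the pairs for which the
bit of the preceding cycle is 1 exactly when the centre uses the path of this
port.

Let $g$ be a feasible tour lying in $G_{\mathcal T}$, and suppose that
$g(i)\notin Y^i$. The pairs $\{g(i-1),g(i)\}$ and $\{g(i),g(i+1)\}$ must have been
put into the graph with $g(i)$ standing at positions other than $i$. Then $i$ is
unsafe, which is excluded. Thus $g$ obeys the lists $Y^i$.

The exceptional links are not shared, so no other link supplies a pair omitted
there. Consequently all cycles of the $a$-th subtree have one bit $z_a$. For each
member of $\mathcal T$, exactly one of its three bits equals 1, since the centre
of its theta uses exactly one path. Conversely, every
$z\in\mathrm{Sol}(\mathcal T)$ determines exactly one such tour. Let $e_a$ be the
pair with bits $(1,1)$ on a fixed edge of the $a$-th subtree. It is used exactly
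when $z_a=1$, so Definition~\ref{def:univ} is satisfied.

{\bf Step 4} {\it (All systems with $|X^i|\le k$)}{\bf.} Among these systems, the
fraction with at least $j=n/\sqrt{\ln n}$ lists of size below $k$ is at most
$2^n(O(1/n))^j=o((ek)^{-n})$. By~(\ref{eq:feas}), almost all feasible systems have
fewer than $j$ such lists. Every sequence of profiles with this property is
supercritical. Applying the result to the worst such profile for each $n$
completes the proof. Q.E.D.

\section{APPROXIMATION}\label{sec:apx}

\noindent We now turn to worst-case systems. {\sc Min UnCut} asks for a
two-colouring of the nodes of a graph that minimizes the number, or total weight,
of monochromatic edges. {\sc Min 2CNF Deletion} asks for an assignment that
minimizes the weight of the violated clauses of a 2CNF formula. Both have
randomized $O(\sqrt{\ln n})$-approximation algorithms~\cite{ACMM}.

In the constructions below, all vertices lie at the points 0 and 1 of a line.
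They can be made distinct by arbitrarily small shifts.

\begin{theorem}\label{th:apx}
(i) 2-TSPVR with arbitrary non-negative weights has a randomized polynomial-time
$O(\sqrt{\ln n})$-approximation algorithm.

(ii) An $\alpha$-approximation for weighted {\sc Min UnCut} gives a
$3\alpha$-approximation for the metric 2-TSPVR.

(iii) An $\alpha$-approximation for 2-TSPVR on a line gives an
$\alpha$-approximation for unweighted {\sc Min UnCut}.

\noindent The reductions in (ii) and (iii) have linear size.
\end{theorem}

{\bf Proof.} The feasible tours of a 2-TSPVR instance correspond to Boolean
vectors, with one coordinate for each cycle of $\bar G$~\cite{S78,EK17}. The cost
of a link is a non-negative function $c(x,y)$ of at most two coordinates.

(i) For each pair of values $(a,b)$, introduce the clause $x\ne a\vee y\ne b$ with
weight $c(a,b)$. The weight of violated clauses equals the length of the tour, up
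to the non-negative constant contributed by fixed links. Now apply~\cite{ACMM}.

(ii) Let $c_1\ge c_2\ge c_3\ge c_4$ be the values of $c$. They are the sides of a
quadrilateral, so $c_1\le3c_2$. Replace $c_1$ by $c_2$. The resulting function
$\tilde c$ satisfies $\tilde c\le c\le3\tilde c$. Let $(a,b)$ be the point with
value $c_4$, and let $M$ consist of the two points with values $c_1$ and $c_2$.
Then
\[
\tilde c=c_4+\frac{c_3-c_4}{2}\big([x\ne a]+[y\ne b]+[x\oplus y\ne a\oplus b]\big)
+(c_2-c_3)\,[(x,y)\in M].
\]
Every two-element subset of $\{0,1\}^2$ is given by a linear equation modulo 2.
So, apart from a non-negative constant, $\tilde c$ is the weight of violated
equations in at most two variables each. Add a node for the constant 0, represent
each disequality by an edge and each equality by a path of two edges. This gives
an equivalent instance of {\sc Min UnCut}.

(iii) We may assume that the given graph is connected and not bipartite. Its
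double cover has the nodes $(v,0)$ and $(v,1)$, and for each edge $uv$ the edges
$(u,0)(v,1)$ and $(u,1)(v,0)$. It is connected. Duplicate its edges and take an
Euler tour. The visits of this tour to the nodes will be the positions.

A node $v$ of degree $d$ gives $d$ visits to $(v,0)$ and $d$ visits to $(v,1)$.
Create vertices $x_t$ for $t\in\mathbb Z_{2d}$, and place $x_t$ at the point
$t\bmod2$. Assign the lists $\{x_t,x_{t+1}\}$ with even $t$ to the visits of
$(v,0)$, and those with odd $t$ to the visits of $(v,1)$. A feasible tour takes
$x_{t+z_v}$ from list $t$, for a bit $z_v$ that may be chosen freely. Thus every
visit to $(v,j)$ is at the point $z_v\oplus j$. An edge $uv$ contributes 4 to the
length if $z_u=z_v$, and 0 otherwise. Q.E.D.

\medskip
According to~\cite{OAI}, for every fixed $C>1$ it is NP-hard to approximate
unweighted {\sc Min UnCut} within a factor $C$. With this theorem, part (iii)
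answers the question of~\cite{EK17}: unless P${}={}$NP, 2-TSPVR has no
constant-factor approximation, even on a line.

For metric weights every feasible tour is within a factor $n/2$ of the optimum,
since its length is between 2 and $n$ times the diameter. For $k\ge3$, little
more can be guaranteed.

\begin{theorem}
For every fixed $\varepsilon>0$, it is NP-hard to approximate 3-TSPVR on a line
within a factor $n^{1-\varepsilon}$.
\end{theorem}

{\bf Proof.} Take an instance of {\sc Positive 1-in-3 SAT} with $q$ clauses, and
an integer $L$. For a variable $v$ with $d$ occurrences, create a cycle of $2Ld$
lists as in the previous proof. Half of them are served at the point $z_v$ and
half at $1-z_v$.

For each clause, create a theta whose three paths have $2L$ internal positions
each. Along each path, place the vertices alternately at 0 and 1, ending with the
common vertex at 0. Let $y_a=1$ if the centre uses path $a$, and $y_a=0$
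otherwise, so that $y_1+y_2+y_3=1$. Then $L$ internal positions of path $a$ are
served at the point $y_a$ and $L$ at $1-y_a$.

Let $v$ be the $a$-th variable of the clause. Form one stretch of the tour by
alternating the $L$ lists served at $y_a$ with $L$ unused lists served at $z_v$.
Form another in the same way for $1-y_a$ and $1-z_v$. Arrange all $6q$ stretches
and the $q$ centres in any cyclic order. Here $n=(12L+1)q$.

If the instance is satisfiable, some feasible tour is constant on every stretch
and has length at most $7q$. Otherwise every feasible tour has $y_a\ne z_v$ on
some stretch and has length at least $L$. For $L$ a sufficiently large polynomial
in $q$, we get $L/7q>n^{1-\varepsilon}$. Q.E.D.

\section{CONCLUSION}\label{sec:concl}

\noindent Unless NP${}\subseteq{}$P/poly, the tractability of almost all feasible
systems found by Serdyukov does not extend to any $k\ge3$. For bounded lists of
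two consecutive sizes, it ends at average size two. In the worst case, the metric
problem is as approximable as {\sc Min UnCut} for $k=2$ and admits only nearly
trivial ratios for $k\ge3$.

Three questions remain open. First, Theorems~\ref{th:main} and~\ref{th:easy} do
not cover an excess $\sum_is_i-2n$ that grows faster than $\sqrt{n\ln n}$ but is
$o(n)$. Second, the restriction to two consecutive sizes is used in
Lemma~\ref{lem:an} below, and we make no claim about other mixtures, such as
sizes two and four. Third, our weights are chosen after the system, as
in~\cite{S78,EK17}, and the complexity under random weights is not addressed.

\section*{APPENDIX}

\noindent Here we prove Theorem~\ref{th:fvs}. The order of the positions plays no
role, so we work with the first-stage system $I$ of Section~\ref{sec:hard}. Since
the sizes sum to at least $(2+\varepsilon)n$, the two prevailing sizes are at
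least 2, and only $o(n)$ lists are singletons.

A set $V\subseteq X$ is {\em tight} if exactly $|V|$ lists are contained in it.
For any feasible tour $f$, this means that no arc of $D_f$ leaves $V$. These lists
then occupy the positions $P=f^{-1}(V)$, and they form the {\em inner system} of
$V$. The {\em excess} of $P$ is $\sum_{i\in P}\max(s_i-2,0)$. The {\em closure} of
$Z\subseteq X$ is the smallest tight set containing $Z$. It is the set reachable
from $Z$ in $D_f$, whichever $f$ is used.

\begin{lemma}\label{lem:tight}
There is $\eta=\eta(k,\varepsilon)>0$ such that, for every fixed $\delta>0$,
w.h.p.\ some tight set has excess at least $\eta n$ and has at most $\delta n$
vertices of degree 1 in its inner system.
\end{lemma}

{\bf Proof.} Put $\eta_1=\varepsilon/(28k^2)$ and
$\eta=\varepsilon\eta_1/(30k)$. We may assume that $\delta\le\eta$. Let $Z$ be the
set of $\lfloor\delta n\rfloor$ vertices drawn uniformly with replacement,
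independently of $I$. Put $z=|Z|$; w.h.p.\ $z\ge\delta n/2$. Let $V$ be the
closure of $Z$, let $P$ be its set of positions, and put $u=|V|$. Denote the
excess of $P$ by $b$. Every vertex of $V\setminus Z$ has degree at least 2 in the
inner system. It remains to show that $b\ge\eta n$ w.h.p.

Call an entry $e$ {\em open} if it is spare and its position $i$ lies in $P$. Let
$f$ be a feasible tour of $I-e$. A shortest path from $Z$ to $f(i)$ uses no arc
leaving $f(i)$, so openness depends only on $I-e$ and $Z$. For open $e$, let $V_e$
be the closure of $Z$ in $I-e$. Then $V$ is the closure, in $I-e$, of $Z$ together
with the value of $e$.

The closure of a union is the union of the closures. Hence the expected increase
of the closure caused by the $j$-th random vertex does not grow with $j$, and is
at most $n/j$. By (R), for each entry $e$ and large $n$,
\[
\E\big([e\mbox{ is open}]\cdot|V\setminus V_e|\big)\le 2/\delta .
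\]
Let $\varphi$ be a fixed Lipschitz function of $(u/n,b/n)$ with values in $[0,1]$.
Let $\varphi_e$ be its value computed from $V_e$, with the original sizes $s_i$.
Summing over the entries, we get
\begin{equation}\label{eq:lip}
\E\sum_{e\ \mathrm{open}}|\varphi-\varphi_e|=O(1).
\end{equation}
The number of open entries lies between $u-o(n)$ and $ku$. We count two kinds of
them.

First consider the open entries whose value lies in $V_e$. For a feasible tour
$f$, the digraph $D_f$ has at least $u+b-o(n)$ arcs inside $V$. A spanning forest
rooted at $Z$ uses $u-z$ of them, and every other arc gives an entry of this kind.
On the other hand, by (R), an open entry is of this kind with conditional
probability at most $|V_e|/(n-k)$. We weight each entry by $\varphi_e$ and
use~(\ref{eq:lip}) to obtain
\begin{equation}\label{eq:A}
\E[\varphi\cdot(b+z)]\le k\,\E[\varphi\cdot u^2/n]+o(n).
\end{equation}

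Next, fix a feasible tour of $I-e$ as a function of $I-e$. It places at least
$\varepsilon n/k$ vertices at positions with $s_i\ge3$. By (R), the value of an
open entry is one of them with conditional probability at least
$\varepsilon/k-o(1)$. In that case the value lies in the union $W$ of the inner
lists of size at least 3. We have $|W|\le3b$. The inner system has at most $2u+b$
entries, and all but $z$ of its vertices have degree at least 2. So at most
$2|W|+b+z\le7b+z$ of its entries have a value in $W$. The same weighting gives
\begin{equation}\label{eq:B}
\frac{\varepsilon}{k}\,\E[\varphi\cdot u]\le\E[\varphi\cdot(7b+z)]+o(n).
\end{equation}

Take $\varphi$ equal to 1 for $u\le\eta_1n$ and to 0 for $u\ge2\eta_1n$. Then
(\ref{eq:A}) and (\ref{eq:B}) give
$(\varepsilon/k)\E[\varphi u]\le(\varepsilon/2k)\E[\varphi u]+o(n)$, so
$\E[\varphi u]=o(n)$. Since $u\ge z\ge\delta n/2$ w.h.p., it follows that
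$u>\eta_1n$ w.h.p.

Now take $\varphi$ equal to 1 for $b\le\eta n$ and to 0 for $b\ge2\eta n$.
Inequality~(\ref{eq:B}) gives $30\eta\,\E\varphi\le15\eta\,\E\varphi+o(1)$. Hence
$b>\eta n$ w.h.p. Q.E.D.

\medskip
Let $\mu>2$. Let $A$ be the generating function of the distribution with mean
$\mu$ on the two integers $s=\lfloor\mu\rfloor$ and $s+1$. Let
\[
B(x)=\frac{e^{\lambda x}-1-\lambda x}{e^\lambda-1-\lambda}
\]
be the generating function of the Poisson distribution conditioned on values at
least 2, where $\lambda>0$ is chosen so that $B'(1)=\mu$. Define
\[
\Phi(t)=A\big(1-B'(1-t)/\mu\big)-1+B(1-t)+tB'(1-t).
\]
We use the following result of~\cite{BLS}. Suppose that bipartite graphs with
sides of equal size converge locally to the two-type unimodular Galton--Watson
tree with degree generating functions $A$ and $B$. Then the fraction of each side
left uncovered by a maximum matching tends to $\max_{0\le t\le1}\Phi(t)$.

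\begin{lemma}\label{lem:an}
For every $\mu>2$,
\[
\max_{0\le t\le1}\Phi(t)=0\qquad\mbox{and}\qquad
\theta(\mu):=\frac{A''(1)}{\mu}\cdot\frac{B''(0)}{\mu}<1 .
\]
\end{lemma}

{\bf Proof.} Substitute
$y=1-B'(1-t)/\mu=(1-e^{-\lambda t})/(1-e^{-\lambda})$, which increases from 0 to 1
together with $t$. Then $\Phi'(t)=-B''(1-t)\psi(y)$, where
\[
\psi(y)=t-\frac{A'(y)}{\mu}
=-\frac1\lambda\ln\big(1-(1-e^{-\lambda})y\big)-\frac{A'(y)}{\mu}.
\]
The power series of $\psi$ has radius of convergence greater than 1 and no
constant term. Its coefficients are positive, except possibly those of $y^{s-1}$
and $y^s$. So they change sign at most twice. By Descartes' rule for power
series~\cite[Part~V]{PS}, the number of positive zeros of $\psi$, counted with
multiplicity, is at most the number of sign changes.

One zero is $y=1$. Since $\Phi(0)=\Phi(1)=0$, another lies in $(0,1)$. Thus both
zeros are simple and there are exactly two sign changes. The first non-zero
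coefficient is therefore positive. Hence $\psi$ is first positive and then
negative on $(0,1)$, and $\psi'(1)>0$.

It follows that $\Phi$ first decreases and then increases, so its maximum is 0.
Finally, $\psi'(1)=(e^\lambda-1)/\lambda-A''(1)/\mu$ and
$B''(0)/\mu=\lambda/(e^\lambda-1)$, which gives $\theta(\mu)<1$. Q.E.D.

\medskip
Fix a set $P$ of $u$ positions with excess at least $\eta n$, and a set $V$ of $u$
vertices. Let $m=\sum_{i\in P}s_i$ and $\mu=m/u$. For large $n$ we have
$u\ge\eta n/k$ and $\mu\in[2+\eta/2,k]$. The distribution of sizes on $P$ differs
by $o(1)$ from the one given by $A$.

An {\em array} is a map from the $m$ entries of $P$ to $V$. Repeated values inside
a list are allowed in arrays, but not in inner systems. Let $\mathcal C$ be the
set of arrays in which all degrees are at least 2. The estimates below are uniform
in $P$, because $u/n$ and $\mu$ range over compact sets.

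\begin{lemma}\label{lem:many}
There are at least $e^{-o(n)}|\mathcal C|$ feasible inner systems on $(P,V)$ in
which $V$ is the closure of $o(n)$ vertices.
\end{lemma}

{\bf Proof.} The number of arrays with degrees $(d_x)$ is $m!/\prod_x d_x!$. So
the degrees of a uniform array from $\mathcal C$ are independent variables with
generating function $B$, conditioned on having sum $m$. By the local limit
theorem, this condition has probability $\Theta(n^{-1/2})$. Given the degrees, the
array is a uniform pairing of the entries with {\em slots}, where the vertex $x$
has $d_x$ slots.

This is the bipartite configuration model. Along any subsequence on which $\mu$
converges, it converges locally in probability to the tree described above.
By~\cite{BLS} and Lemma~\ref{lem:an}, at least half of the arrays of $\mathcal C$
have the following properties:
\begin{itemize}
\item a maximum matching leaves $j=o(n)$ positions uncovered;
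\item at most $\ln n$ entries repeat a value in their list;
\item for some $L\to\infty$, only $o(n)$ vertices lie on cycles of length at most
$L$.
\end{itemize}
The last two properties hold because the expected number of cycles of each fixed
length is bounded. Keep only the arrays with the most frequent value of $j$.

In such an array, fix a maximum matching. Remove the repetitions by giving new
values, chosen among the covered vertices, to entries outside the matching. Then
assign the $j$ uncovered vertices to the first entries of the $j$ uncovered
positions. This gives $j!$ different feasible inner systems. Each of them arises
from at most $\binom mj u^jn^{O(\ln n)}$ arrays. Since $j=o(n)$, we have
$\binom mj u^j/j!=e^{o(n)}$. So we obtain at least $e^{-o(n)}|\mathcal C|$ systems.

In any of them, take a feasible assignment $f$ and consider the strong components
of $D_f$ that have no entering arc. A one-vertex component of this kind is a
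vertex of degree 1, and only $o(n)$ such vertices were created. Any other
component contains a cycle. So it contains a changed entry, or meets a cycle of
the original array of length at most $L$, or has more than $L/2$ vertices. There
are therefore $o(n)$ such components. One vertex from each gives a set with
closure $V$. Q.E.D.

\begin{lemma}\label{lem:few}
There are constants $c,\gamma,\delta>0$, depending only on $k$ and $\eta$, with
the following property for large $n$. At most $e^{-cn}|\mathcal C|$ feasible inner
systems on $(P,V)$ have both at most $\delta n$ vertices of degree 1 and a digraph
$D_f$ with a feedback set of size at most $\gamma n$.
\end{lemma}

{\bf Proof.} By Lemma~\ref{lem:an} and compactness, $\theta(\mu)\le1-2\kappa$ for
a constant $\kappa>0$. We choose a small constant $\xi>0$ first, and then
$\gamma$ and $\delta$ much smaller than $\xi$.

Let $J$ be the set of vertices of degree 1. The formula $m!/\prod d_x!$ shows that
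the number of arrays with given $J$, whose other degrees are at least 2 and
satisfy a given condition, is at most
\[
O(\sqrt n)\,|\mathcal C|\left(\frac{\lambda}{e^\lambda-1-\lambda}\right)^{|J|}
\]
times the probability of this condition for independent variables with generating
function $B$. Sum over all $J$ with $|J|\le\delta n$. The total number of arrays
concerned is at most $e^{\beta n}|\mathcal C|$, where $\beta\to0$ as $\delta\to0$.
By Hoeffding's inequality, at most $e^{(\beta-2\xi^2)n}|\mathcal C|$ of them have
more than $uB''(0)/2+\xi n$ vertices of degree 2.

Fix any other degree sequence and a set $Q$ of at most $\gamma n$ positions. We
expose the random pairing by the following process. First {\em remove} the
positions of $Q$. Expose the entries paired with the vertices of $J$ and remove
their positions too. An unexposed entry of a removed position is {\em pending}. A
step exposes the slot of one pending entry. If its vertex is left with exactly one
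unexposed slot, the step also exposes the entry paired with that slot and removes
its position. The process stops when no entry is pending.

Between steps, no vertex has exactly one unexposed slot, and every exposed entry
belongs to a removed position. We claim that all positions are removed if $f(Q)$
is a feedback set of some $D_f$. Otherwise the vertices $f(i)$ with $i$ not
removed span a non-empty acyclic digraph. Let $x=f(i)$ be a source of it. Every
entry with value $x$, except the one at position $i$, belongs to a removed
position and has been exposed. So $x$ has exactly one unexposed slot, a
contradiction.

A step exposes at most two entries. In the case just described, the process
therefore runs for more than $\xi n$ steps. Initially at most
$k(\gamma+\delta)n$ entries are pending. During the first $\xi n$ steps, at least
$m-3\xi n$ entries are unexposed, and at most $uB''(0)/2+2\xi n$ vertices have
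exactly two unexposed slots. The conditional expectation of the number of new
pending entries in a step is thus at most
\[
\frac{uB''(0)+4\xi n}{m-3\xi n}\cdot\frac{\sum_{i\in P}s_i(s_i-1)}{m-3\xi n}
=\theta(\mu)+O(\xi)+o(1)\le1-\kappa
\]
for small $\xi$. Each step uses up at least one pending entry and creates at most
$k$. Let $k(\gamma+\delta)\le\kappa\xi/2$. By Azuma's inequality, the process
survives $\xi n$ steps with probability at most $e^{-c_1n}$, where $c_1>0$ does
not depend on $\gamma$ or $\delta$.

The number of sets $Q$ is $e^{O(\gamma\ln(1/\gamma))n}$. For small $\gamma$ and
$\delta$, the lemma follows with $c=\min(c_1,2\xi^2)/2$. Q.E.D.

\medskip
{\bf Proof of Theorem~\ref{th:fvs}.} Take $\eta$ from Lemma~\ref{lem:tight} and
$c,\gamma,\delta$ from Lemma~\ref{lem:few}, with $\gamma<1/2$. Let $\mathcal F$ be
the set of all feasible systems with the given sizes. Let $\mathcal B$ consist of
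those that have both a tight set as in Lemma~\ref{lem:tight} and a digraph $D_f$
with a feedback set of size at most $\gamma n$. By Lemma~\ref{lem:tight}, it
suffices to show that $|\mathcal B|=o(|\mathcal F|)$.

A {\em frame} consists of a pair $(P,V)$ as above and lists for the positions
outside $P$, such that these positions can be matched onto $X\setminus V$. A frame
together with any feasible inner system on $(P,V)$ is a member of $\mathcal F$ in
which $V$ is tight. Write $\mathcal C_\sigma$ for the set $\mathcal C$ of a frame
$\sigma$.

Every member of $\mathcal B$ consists of a frame and an inner system counted in
Lemma~\ref{lem:few}, because a feedback set restricts to a feedback set on $V$.
Hence
\[
|\mathcal B|\le e^{-cn}\sum_\sigma|\mathcal C_\sigma| .
\]
Now complete each frame by each inner system from Lemma~\ref{lem:many}. In the
resulting system, $V$ is the closure of $o(n)$ vertices, and $V$ determines the
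frame. So each member of $\mathcal F$ is obtained at most $e^{o(n)}$ times, and
\[
\sum_\sigma|\mathcal C_\sigma|\le e^{o(n)}|\mathcal F| .
\]
Together these bounds give $|\mathcal B|\le e^{-cn+o(n)}|\mathcal F|$. Q.E.D.

\end{document}
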